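# Subset Selection for Ferromagnetic Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which variables of a ferromagnetic Ising model should be observed in order to minimize the average squared error of the best prediction of the others. Mahalanabis and Štefankovič (2012) gave approximation algorithms for Gaussian free fields, the continuous counterpart of these models, using a supermodularity property that fails for binary variables. We give a randomized polynomial time algorithm for the Ising model itself, on arbitrary graphs and at arbitrary temperatures. For any budget $b$, it selects $b\cdot\mathrm{poly}(\ln(n/\tau),1/\eta)$ variables whose error is at most $1+\eta$ times that of the best $b$ variables, plus $\tau$. The main step is a structure theorem: every variable that can be predicted well from $b$ observations can be predicted almost equally well by a majority of three variables, taken from a common list of $b\cdot\mathrm{polylog}$ triples.

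## 1 Introduction

A standard model for binary labels on the nodes of a network is the ferromagnetic Ising model, in which neighbours tend to agree. When labels are expensive, one would like to query a few nodes from which the rest can be predicted accurately. The usual approach replaces the labels by a Gaussian free field (GFF), for which predictions are linear and errors are effective resistances. A guarantee for this substitute does not say how the chosen nodes compare with the best choice for the labels themselves, where the optimal predictor is nonlinear. This paper gives such a comparison, with no assumption on the degrees, the tree-width, the strength of the interactions or the decay of correlations. We begin with notation and a precise statement of the problem, and then turn to earlier work.

### 1.1 Notations

The nodes are $V=\{1,\dots,n\}$, and $X=(X_1,\dots,X_n)$ is a random vector of spins in $\{-1,+1\}^V$. For $Y\subseteq V$, the vector of spins in $Y$ is $X_Y$, and $X_Y=+1$ means that all of them equal $+1$. We write
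$$Y^-=\{i\in Y: X_i=-1\}.$$
We abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ to $A+i$ and $A-i$, and drop the braces around singletons.

Distances and diameters always refer to the metric $d(i,j)=\mathbf P[X_i\ne X_j]$. For a *triple* $t=(t_1,t_2,t_3)\in V^3$, with repetitions allowed, $\mathrm{Maj}_t$ is the majority of $X_{t_1},X_{t_2},X_{t_3}$. The entropy $H$ is taken with natural logarithms.

### 1.2 Definitions and Problem Statement

A *ferromagnetic Ising model* is a distribution
$$\mathbf P[X=x]\ \propto\ \exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad J_{ij}\ge0,\quad h_i\ge 0 .$$
As an input, it is specified by rational numbers $e^{2J_{ij}}$ and $e^{2h_i}$. If the nodes in $S$ are observed, the smallest expected squared error with which $X_i$ can be predicted is
$$v_i(S)=\mathbf E\big[\mathbf V[X_i\mid X_S]\big],$$
which is non-increasing in $S$. Given weights $w_i\ge0$ with sum $1$, we put
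$$\mathrm{err}(S)=\sum_i w_i\,v_i(S),\qquad \mathrm{OPT}_b=\min_{|S|\le b}\mathrm{err}(S).$$
Uniform weights give the objective of Mahalanabis and Štefankovič (2012).

**Question 1.** Given a ferromagnetic Ising model and a budget $b$, can one efficiently find a set of not many more than $b$ nodes whose error is within a factor $1+\eta$ of $\mathrm{OPT}_b$?

It is enough to consider $h=0$. Otherwise, add a node $0$ of weight zero, set $J_{0i}=h_i$ and remove the fields. The error of $S+0$ in the new model equals the error of $S$ in the old one, so we may work in the new model with budget $b+1$. From now on $h=0$, so that $X$ and $-X$ have the same distribution.

For a GFF each function $v_i$ is supermodular. For Ising models this is not even approximately true.

**Example 1.** Consider a star whose leaves $1,2,3$ disagree with the centre $4$ independently, with probabilities $p^2,p,p$. Then $v_4(\{1\})$, $v_4(\{1,2\})$ and $v_4(\{1,3\})$ are all $4p^2+O(p^3)$, whereas $v_4(\{1,2,3\})=2p^2+O(p^3)$. Thus observing node $3$ multiplies the benefit of observing node $2$ by $\Omega(1/p)$.

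### 1.3 Summary of Contributions

Our results are the following.

- Every marginal of a ferromagnetic Ising model has a cut function that behaves much like the cut function of a graph, however many nodes have been summed out (Section 2, Lemmas 3–8).

- For every set $S$ there is a list of $|S|\cdot\mathrm{polylog}(n)$ triples with the following property. Each node $i$ with $v_i(S)\le1/\mathrm{polylog}(n)$ is predicted by the majority of one of them, with squared error at most $(1+o(1))v_i(S)+1/\mathrm{poly}(n)$ (Section 3.3, Theorem 17).

- Question 1 has a positive answer, up to an inverse polynomial additive term. In time polynomial in the input size and $1/\tau$, one can select $b\cdot\mathrm{poly}(\ln(n/\tau),1/\eta)$ nodes with error at most $(1+\eta)\mathrm{OPT}_b+\tau$. The algorithm needs only samples from the model, and performs no conditional inference (Section 3.4, Theorem 18).

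The exponents in the polylogarithmic factors are very large, so the bounds are asymptotic in nature. We do not know whether the factor in the budget can be made constant.

### 1.4 Related Work

The closest work is that of Mahalanabis and Štefankovič (2012). They prove that the error is supermodular for GFFs, deduce a logarithmic approximation for the number of observations needed to reach a given error, and give approximation schemes for bounded tree-width. They present the GFF as a continuous analog of the ferromagnetic Ising model, which is how it is used by Zhu, Lafferty and Ghahramani (2003). The thesis of Mahalanabis (2012) also considers Ising models, to our knowledge with guarantees for restricted graphs only.

For discrete models, Krause and Guestrin (2009) solve selection problems exactly on chains, and show that they are $\mathrm{NP}^{\mathrm{PP}}$-hard for general models on polytrees. Radovilsky and Shimony (2008) give approximations on trees. Krause and Guestrin (2005) approximate the information gain within a constant factor, assuming conditional independence and efficient inference. Such a guarantee concerns the uncertainty removed, and gives no multiplicative bound on the uncertainty that remains.

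The only earlier guarantee we know for our objective on arbitrary graphs follows from the pinning argument of Montanari (2008) and Raghavendra and Tan (2012): $O(b/\tau)$ random observations have expected error at most $\mathrm{OPT}_b+\tau$. Theorem 18 replaces the factor $1/\tau$ by a polylogarithmic one, at the price of the factor $1+\eta$. We use their argument for the nodes that are hard to predict.

Several related objectives have been studied. Guillory and Bilmes (2009) select labels against worst-case labelings with a small cut. Galicza and Pete (2024) ask when a single function of the spins can be reconstructed from a sparse set. Bresler, Koehler and Moitra (2019) show that $\mathbf E[X_i\mid X_S=+1]$ is submodular in $S$. This quantity ignores conflicting observations. On a path with flip probability $p$, a node between two observed neighbours has $\mathbf P[X_i=-1\mid X_S=+1]\approx p^2$, but $v_i(S)\approx 2p$.

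We now credit the ideas used in the proofs. Lemma 3 is a finite-difference form of the GHS inequality, and we prove it by the four-copy method of Ellis and Monroe (1975). Its counterpart for minimum cuts is known as monogamy of mutual information (Hayden, Headrick and Maloney, 2013). Lemma 2 of Kozma and Nitzan (2024) is a similar statement for percolation. Lemma 6 plays the role of the cut counting bound of Karger and Stein (1996), and bounding the VC dimension of small cuts goes back to Kleinberg (2000). Lemma 15 uses the charging argument of expander decompositions (Kannan, Vempala and Vetta, 2004).

## 2 Cut Functions of Ising Models

The marginal of an Ising model on a subset of its nodes has, in general, interactions of all even orders. In this section we show that it nevertheless shares several properties with a model on a graph.

**Definition 2.** For $A\subseteq Y\subseteq V$ let
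$$p_Y(A)=\mathbf P[Y^-=A],\qquad g_Y(A)=\ln\frac{p_Y(\emptyset)}{p_Y(A)} .$$
We call $g_Y$ the *cut function* of $Y$. For disjoint $A,B\subseteq Y$ and $i\notin B$ let
$$I_Y(A,B)=g_Y(A)+g_Y(B)-g_Y(A\cup B),\qquad \kappa(A,B)=g_{A\cup B}(A),$$
$$q(i,B)=\mathbf P[X_i=-1\mid X_B=+1]=\frac1{1+e^{\kappa(i,B)}} .$$

For $Y=V$, the quantity $I_Y(A,B)$ is four times the total weight of the edges between $A$ and $B$. In general, $\kappa(A,B)$ measures the coupling between $A$ and $B$ through the rest of the model. Note that $d(i,j)=q(i,j)$.

By symmetry $g_Y(A)=g_Y(Y\setminus A)$, so $\kappa$ is symmetric and $I_Y(A,Y\setminus A)=2g_Y(A)$. The distribution of $X$ is log-supermodular, and so are its marginals (Karlin and Rinott, 1980). Hence $g_Y$ is submodular, and $I_Y$ and $g_Y$ are non-negative. It also follows that $\mathbf P[X_i=-1\mid X_Y=y]$ is non-increasing in $y$. In particular, this probability does not increase when we condition further spins to be $+1$.

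The following lemma is the only other property of the Ising model needed for the structure theorem.

**Lemma 3.** For disjoint $A,B,C\subseteq Y$,
$$I_Y(A,B)+I_Y(A,C)\le I_Y(A,B\cup C).$$

Its proof is at the end of this section. The lemma implies that $I_Y$ is non-decreasing in each argument, and that for disjoint $A,B_1,\dots,B_r\subseteq Y$,
$$\sum_j I_Y(A,B_j)\le 2g_Y(A).\tag{1}$$

We next compare different marginals. Let $o\notin Y$ and $Y'=Y+o$, and define the increasing convex function $\psi(u)=\ln\big(1+e^{u-g_{Y'}(o)}\big)$. From $p_Y(A)=p_{Y'}(A)+p_{Y'}(A+o)$ we obtain, for $A\subseteq Y$,
$$g_{Y'}(A)-g_Y(A)=\psi\big(I_{Y'}(A,o)\big)-\psi(0),\tag{2}$$
$$\psi'\big(I_{Y'}(A,o)\big)=\mathbf P[X_o=-1\mid Y^-=A].\tag{3}$$

**Lemma 4.** The function $\kappa$ is non-decreasing in each argument. For disjoint $A,B\subseteq Y\subseteq Y'$ we have $I_{Y'}(A,B)\le I_Y(A,B)$. In particular, $I_Y(A,B)\le2\kappa(A,B)$.

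**Proof of Lemma 4:** The right side of (2) is non-negative, which together with symmetry gives the first claim. For the second we may assume $Y'=Y+o$. Put $x=I_{Y'}(A,o)$, $y=I_{Y'}(B,o)$ and $u=I_{Y'}(A\cup B,o)$. By (2),
$$I_Y(A,B)-I_{Y'}(A,B)=\psi(0)+\psi(u)-\psi(x)-\psi(y).$$
This is non-negative, because $u\ge x+y$ by Lemma 3 and $\psi$ is increasing and convex. Finally, $I_{A\cup B}(A,B)=2\kappa(A,B)$. ∎

The *cost* of a partition of $Y$ is the sum of $g_Y(B)$ over its parts $B$. The partition with one part has cost $0$.

**Lemma 5.** Consider a partition of $Y$.

(a) Splitting one part $B$ into $A$ and $B\setminus A$ raises the cost by at most $2g_B(A)$.

(b) For $A\subseteq Y$, splitting every part $B$ into $B\cap A$ and $B\setminus A$ raises the cost by at most $2g_Y(A)$.

**Proof of Lemma 5:** In (a) the increase is $I_Y(A,B\setminus A)$, and Lemma 4 applies. In (b) it is
$$\sum_B I_Y(B\cap A,B\setminus A)\le\sum_B I_Y(B\cap A,Y\setminus A)\le 2g_Y(A),$$
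by (1). ∎

The next lemma shows that a set of small diameter has few likely configurations.

**Lemma 6.** Let $Y$ have diameter at most $\theta<1/2$, and put $\lambda=\ln\frac{1-\theta}{\theta}$ and $z=e^{-\lambda/16}$. Partition $Y$ into $Z$ and $Q\neq\emptyset$, and let $\nu(A)=\mathbf P[Z^-=A\mid X_Q=+1]$. Then for every $t>0$:

(a) at most $|Y|^{8t/\lambda}$ sets $A\subseteq Z$ have $\nu(A)\ge e^{-t}$;

(b) the remaining sets, which include all those with $g_Y(A)>t$, have total $\nu$-probability at most $5\exp(z|Z|-t/2)$.

When $Q=\{y\}$, symmetry shows that $\nu$ is also the unconditional distribution of $\{i\in Y:X_i\ne X_y\}$. So (b) also bounds $\mathbf P[g_Y(Y^-)>t]$.

**Proof of Lemma 6:** Let $\mathcal F_t$ be the family in (a). Suppose it shatters $D\subseteq Z$, that is, every subset of $D$ is the intersection of $D$ with a member of $\mathcal F_t$. Write $g=g_{D\cup Q}$ and $I=I_{D\cup Q}$. Every $A\subseteq D$ has $\mathbf P[D^-=A\mid X_Q=+1]\ge e^{-t}$, and hence $g(A)\le t$. By Lemma 4, each $i\in D$ has $g(i)\ge\kappa(i,y)\ge\lambda$, where $y\in Q$.

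Colour $D$ independently and uniformly with four colours, and let $A$ be the first colour class. By submodularity,
$$g(A)\ge\sum_{i\in A}\big(g(A)-g(A-i)\big)=\sum_{i\in A}\big(g(i)-I(i,A-i)\big).$$
Applying (1) to the four colour classes of $D-i$ gives $\mathbf E\,I(i,A-i)\le g(i)/2$. The event $i\in A$ has probability $1/4$ and is independent of $A-i$. Therefore $t\ge\mathbf E\,g(A)\ge|D|\lambda/8$.

Sauer's lemma (Sauer, 1972) now gives
$$|\mathcal F_t|\le\sum_{j\le 8t/\lambda}\binom{|Z|}{j}.$$
This sum is at most $(|Z|+1)^{8t/\lambda}$, which proves (a). It is also at most $z^{-8t/\lambda}(1+z)^{|Z|}\le\exp(t/2+z|Z|)$. The probability in (b) is therefore at most
$$\sum_{j\ge0}|\mathcal F_{t+j+1}|\,e^{-t-j}\le5\exp(z|Z|-t/2).$$
Sets with $g_Y(A)>t$ are not in $\mathcal F_t$, because $\nu(A)=\nu(\emptyset)e^{-g_Y(A)}$. ∎

The last two lemmas bound the effect on $q(i,\cdot)$ of conditioning more spins to be $+1$. In the first, many spins are added, each of which is unlikely to flip together with $i$.

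**Lemma 7.** Let $\{i\}$, $Q$ and $O$ be disjoint, and let $\beta\le1/4$. Suppose that $\mathbf P[X_o=-1\mid X_i=-1,\,X_Q=+1]\le\beta$ for every $o\in O$. Then
$$\kappa(i,Q\cup O)\le (en)^{4\beta}\,\kappa(i,Q).$$

**Proof of Lemma 7:** Let $\emptyset\neq A\subseteq O$ and $Y=(Q\cup A)+i$. For $o\in A$, the hypothesis remains true if we also condition on $X_{A-o}=+1$. So (2), (3) and the convexity of $\psi$ give
$$\kappa(i,Q\cup A)-\kappa\big(i,Q\cup(A-o)\big)\le\beta\, I_Y(i,o).$$
By (1), the right sides sum over $o\in A$ to at most $2\beta\,\kappa(i,Q\cup A)$. Hence some $o\in A$ satisfies
$$\kappa\big(i,Q\cup(A-o)\big)\ge\big(1-2\beta/|A|\big)\,\kappa(i,Q\cup A).$$
Starting from $A=O$, remove such elements one at a time. The total factor is at least $\prod_{j=1}^{n}e^{-4\beta/j}\ge(en)^{-4\beta}$. ∎

In the second, the added spins are arbitrary, and we count the nodes that they affect.

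**Lemma 8.** Let $R,S_1,S_2$ be disjoint, let $S=S_1\cup S_2$, and let $0<\delta\le1$. The number of $i\in R$ with $q(i,R-i)>e^{\delta}q(i,S)$ is at most
$$\big(2|S_1|+\kappa(R\cup S_1,S_2)\big)/\delta .$$

**Proof of Lemma 8:** We enlarge $Y$ from $R$ to $R\cup S$ and follow the numbers $g_Y(i)$, $i\in R$.

First add the nodes $o\in S_1$ one at a time. In one such step put $G=g_{Y+o}(o)$ and $u_i=I_{Y+o}(i,o)$, so that $\sum_{i\in R}u_i\le2G$ by (1). By (2), $g_Y(i)$ increases by $\Delta_i=\psi(u_i)-\psi(0)$. If $G=0$, all the increases vanish. Otherwise $\min\{1,\Delta_i\}\le u_i/G$. This is clear for $u_i\ge G$, and for $u_i\le G$ it follows from convexity and $\psi(G)=\ln2$. Thus $\sum_i\min\{1,\Delta_i\}\le2$.

Now add $S_2$ in one step. Let $Y=R\cup S_1$ and $Y'=R\cup S$. The symmetry of $g_{Y'}$ and Lemma 4 give
$$2g_{Y'}(i)=I_{Y'}(i,Y-i)+I_{Y'}(i,S_2)\le 2g_Y(i)+I_{Y'}(i,S_2).$$
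By (1), the increases in this step sum to at most $g_{Y'}(S_2)=\kappa(R\cup S_1,S_2)$. Altogether,
$$\sum_{i\in R}\min\{1,\ g_{R\cup S}(i)-g_R(i)\}\le2|S_1|+\kappa(R\cup S_1,S_2).$$
If $g_{R\cup S}(i)-g_R(i)\le\delta$, then $q(i,R-i)\le e^\delta q\big(i,S\cup(R-i)\big)\le e^\delta q(i,S)$. The lemma follows. ∎

It remains to prove Lemma 3.

**Proof of Lemma 3:** Let $D=Y\setminus(A\cup B\cup C)$ and $p=p_Y$. Expanding the definitions, we must show that
$$p(B\cup C)\,p(A\cup C)\,p(A\cup B)\,p(\emptyset)\ \le\ p(A)\,p(B)\,p(C)\,p(A\cup B\cup C).\tag{4}$$
Take four independent copies of $X$, and let $s_i\in\{\pm1\}^4$ list the four spins at node $i$. Consider the orthogonal vectors
$$e_A=(-1,1,1,-1),\quad e_B=(1,-1,1,-1),\quad e_C=(1,1,-1,-1),\quad e_D=(1,1,1,1).$$
The right side of (4) is the probability that $s_i$ equals $e_A,e_B,e_C,e_D$ on $A,B,C,D$ respectively. The left side is the probability that it equals $-e_A,-e_B,-e_C,e_D$ on these sets.

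Change coordinates to $y_i=\frac12(s_i\cdot e_A,\ s_i\cdot e_B,\ s_i\cdot e_C,\ s_i\cdot e_D)$, so that $s_i\cdot s_j=y_i\cdot y_j$. Eight of the sixteen values of $y_i$ are $\pm2$ times a coordinate vector. The other eight form the group of vectors in $\{\pm1\}^4$ whose coordinates have product $1$. Every monomial has a non-negative sum over each of these two sets.

Up to a common normalization, the probability of prescribed values $(y_i)_{i\in Y}$ is
$$\sum_{(y_i)_{i\notin Y}}\exp\Big(\sum_{i<j}J_{ij}\,y_i\cdot y_j\Big).$$
Expanding the exponential shows that this is a power series with non-negative coefficients in the coordinates of $(y_i)_{i\in Y}$. It therefore does not decrease when these coordinates are replaced by their absolute values. This replacement turns the left side of (4) into the right side. ∎

## 3 Ising Models on Arbitrary Graphs

We now prove the structure theorem and derive the algorithm from it. Until Section 3.4, $S$ is a fixed non-empty set of observations.

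**Note 1.** We use an integer $\ell\ge\max\{\ln n,\ell_0\}$, where $\ell_0$ is a sufficiently large absolute constant, and the parameters
$$\beta=\ell^{-5},\qquad K=\ell^{1441},\qquad M=\ell^{1500},\qquad\gamma=\ell^{-1510},\qquad\theta=\ell^{-25000}.$$
For this $\theta$, the number $z$ of Lemma 6 satisfies $z\le\beta\gamma/40$ and $zM\le1$. We also fix an error level $\varepsilon$ with $e^{-\ell}\le\varepsilon\le\theta^2$, and put
$$U_\varepsilon=\{i\notin S:\ v_i(S)\le4\varepsilon(1-\varepsilon)\}.$$

**Observation 9.** If $i\in U_\varepsilon$, then $q(i,S)\le\varepsilon$, and some function of $X_S$ differs from $X_i$ with probability at most $2\varepsilon$.

To see this, let $m(x)=\mathbf E[X_i\mid X_S=x]$ and $q=q(i,S)\le 1/2$. The function $m$ is odd and non-decreasing, so $|m|\le1-2q$. Hence $v_i(S)=\mathbf E[1-m^2]\ge4q(1-q)$. The sign of $m$ errs with probability $\mathbf E[1-|m|]/2\le v_i(S)/2$.

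**Definition 10.** A set $Y$ is *centred* if there is a $\{\pm1\}$-valued function $\xi$ of $X$ such that $\mathbf P[X_i\ne\xi]\le(1+5/\ell)\varepsilon$ for all $i\in Y$.

Our main task is to find a large centred set inside any subset of $U_\varepsilon$ that is much larger than $S$. We will break the nodes into pieces along cuts of small weight. If this produces many pieces, one of them is large and weakly coupled to $S$, and Section 3.1 applies. If it produces few, the pieces have little boundary in total and cannot be broken further, and Section 3.2 applies.

### 3.1 Sets Weakly Coupled to the Observations

We first show that on any rare event, many spins almost always agree.

**Lemma 11.** Let $Y$ have diameter at most $\theta$ and size at most $M$. Let $\mathcal E$ be an event with $\mathbf P[\mathcal E]\le s\varepsilon$, where $s\ge1$. Then there is $Y'\subseteq Y$ with $|Y'|\ge|Y|/(s\ell^3)$ such that
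$$\mathbf P[\mathcal E,\ X_i\ne X_j]\le\varepsilon/\ell\qquad\text{for all }i,j\in Y'.\tag{5}$$

**Proof of Lemma 11:** By Lemma 6, $\mathbf P[g_Y(Y^-)>4\ell]\le5e^{1-2\ell}\le\varepsilon/(2\ell)$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and $g_Y(Y^-)\le4\ell$. If $\mathbf P[\mathcal E']=0$, take $Y'=Y$. Otherwise, every pair violating (5) has $\mathbf P[X_i\ne X_j\mid\mathcal E']\ge1/(2s\ell)$.

Draw $r=\lceil4s\ell\ln M\rceil$ independent copies of $Y^-$ conditioned on $\mathcal E'$. By a union bound, with positive probability every violating pair is separated by one of them. Fix such copies. By Lemma 5(b), the partition that they generate has cost at most $8\ell r$. If it has more than one part, each part costs at least $\ln\frac{1-\theta}\theta\ge1$ by Lemma 4. So there are at most $8\ell r\le s\ell^3$ parts, and we take the largest. ∎

The next lemma uses cut trees (Gomory and Hu, 1961), in the following general form due to Goemans and Ramakrishnan (1995). Let $g$ be a symmetric submodular function on the subsets of $Y$. Then there is a tree on $Y$ such that, for every tree edge $\{i,j\}$, each component left by deleting that edge minimizes $g$ among the sets separating $i$ from $j$.

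**Lemma 12.** Let $T\subseteq U_\varepsilon$ have diameter at most $\theta$ and size $\ell^3$, and suppose that $\kappa(T,S)\le32\ell$. Then two distinct nodes of $T$ are at distance at most $K\varepsilon$.

**Proof of Lemma 12:** Suppose not, and put $L=\ln(1/\varepsilon)$. We will find two likely configurations that differ at a single node and that $X_S$ cannot tell apart.

We first pass to a subset with no light cut. Start from the partition $\{S,T\}$ of $S\cup T$. As long as some part $B\subseteq T$ has a non-empty proper subset $A$ with $g_B(A)\le L/8$, split it. Suppose $T$ ends up in $N$ parts. By Lemma 5(a), their values of $g_{S\cup T}$ sum to at most $32\ell+NL/4$.

On the other hand, condition the spins in $(S\cup T)\setminus B$ to be $+1$. Each spin of the part $B$ is then $-1$ with probability at most $\varepsilon$, by Observation 9. Hence
$$g_{S\cup T}(B)\ge\ln\frac{1-\ell^3\varepsilon}{\varepsilon}\ge L/2 .$$
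It follows that $N\le128\ell/L\le\ell$, so some part $Y$ has at least $\ell^2$ nodes.

Fix $y\in Y$, and let $\nu$ be as in Lemma 6 with $Q=\{y\}$. Every non-empty $A\subseteq Y-y$ has $g_Y(A)>L/8$. By Lemma 6(b), $X_Y$ is non-constant with probability at most $14\varepsilon^{1/16}$. This bounds the diameter of $Y$, so we may apply Lemma 6(a) with $\lambda\ge L/20$. At most $|Y|^{480}\le\ell^{1440}$ sets then have $\nu(A)\ge\varepsilon^3$. By Lemma 6(b), the other sets have total probability at most $14\varepsilon^{3/2}\le\varepsilon$. Since all distances in $Y$ exceed $K\varepsilon$, every pair in $Y$ is separated by a set $A$ with $\nu(A)\ge20\varepsilon$.

Take a cut tree of $g_Y$, root it at $y$, and let $A_i$ be the set of nodes in the subtree of $i$. Minimizing $g_Y$ is the same as maximizing $\nu$, so $\nu(A_i)\ge20\varepsilon$ for every $i\neq y$. Also $\nu(\emptyset)\ge20\varepsilon$. Write $g=g_{Y\cup S}$ and $\varphi(A)=I_{Y\cup S}(A,S)$, and put
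$$\Delta_i=\varphi(A_i)-\sum_{j\text{ a child of }i}\varphi(A_j).$$
By Lemma 3 these numbers are non-negative, and they sum to $\varphi(Y)=2\kappa(Y,S)\le64\ell$. At least $(|Y|-1)/2\ge64\ell$ nodes other than $y$ have at most one child. Choose one of them, $i$, with $\Delta_i\le1$, and let $A=A_i-i$. The set $A$ is empty or is the subtree of a child, so
$$p_Y(A)\ge10\varepsilon,\qquad p_Y(A+i)\ge10\varepsilon,\qquad\varphi(A+i)-\varphi(A)\le1 .$$

For $B\subseteq S$, consider the likelihood ratio
$$\Lambda(B)=\frac{\mathbf P[S^-=B\mid Y^-=A+i]}{\mathbf P[S^-=B\mid Y^-=A]}\ \propto\ \exp\big(g(A\cup B)-g((A+i)\cup B)\big).$$
By submodularity $\Lambda$ is non-decreasing in $B$, and $\Lambda(S)/\Lambda(\emptyset)=e^{\varphi(A+i)-\varphi(A)}\le e$. A likelihood ratio is at least $1$ somewhere, so $\Lambda\ge1/e$ everywhere. Every function of $X_S$ therefore differs from $X_i$ with probability at least
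$$\sum_{B\subseteq S}\min\big\{\mathbf P[S^-=B,\,Y^-=A],\ \mathbf P[S^-=B,\,Y^-=A+i]\big\}\ge\frac{10\varepsilon}{e}>2\varepsilon .$$
This contradicts Observation 9. ∎

We can now remove the factor $K$ by starting from a larger set.

**Lemma 13.** Let $T\subseteq U_\varepsilon$ have diameter at most $\theta$ and size at least $M$, and suppose that $\kappa(T,S)\le32\ell$. Then $T$ contains a centred set of size $\ell^8$.

**Proof of Lemma 13:** The bounds on the diameter and the coupling pass to subsets, so assume $|T|=M$. By Lemma 12, a maximal subset with all distances above $K\varepsilon$ has fewer than $\ell^3$ nodes. Hence some $T_1\subseteq T$ with $|T_1|\ge M/\ell^3$ has diameter at most $2K\varepsilon$.

Apply Lemma 8 with $S_1=\emptyset$ and $\delta=1/\ell$. In every $R'\subseteq T_1$ of size $64\ell^2$, at least half of the nodes $i$ satisfy $q(i,R'-i)\le e^{1/\ell}\varepsilon$. By averaging over $R'$ and $i$, there is $R\subseteq T_1$ of size $64\ell^2-1$ such that at least half of the nodes $i\in T_1\setminus R$ satisfy $q(i,R)\le e^{1/\ell}\varepsilon$. Let $T_2$ be the set of these nodes, so that $|T_2|\ge M/(4\ell^3)$.

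Let $\mathcal E$ be the event that $X_R$ is not constant. Then $\mathbf P[\mathcal E]\le128\ell^2K\varepsilon$. Lemma 11 gives $T_3\subseteq T_2$ satisfying (5), with $|T_3|\ge M/(512\ell^8K)\ge\ell^8$. Fix $j\in T_3$. Let $\xi$ equal $X_j$ on $\mathcal E$, and the common value of the spins in $R$ otherwise. For $i\in T_3$,
$$\mathbf P[X_i\neq\xi]\le\varepsilon/\ell+q(i,R)\le(1+5/\ell)\varepsilon. \qquad ∎$$

### 3.2 Sets Without Cheap Cuts

We call $A\subseteq B$ a *cheap cut* of $B$ if $s=\min\{|A|,|B\setminus A|\}$ satisfies
$$s\ge M\qquad\text{and}\qquad g_B(A)\le8\ell+\gamma s .$$
In a set without cheap cuts, the spins that disagree with the majority do so in small groups. Each observation, and each unit of coupling to the outside, helps to predict only a few nodes. So for most nodes, the majority is almost as good a predictor as $X_S$.

**Lemma 14.** Let $U\subseteq U_\varepsilon$ and $W=S\cup U$. Suppose $B\subseteq W$ has diameter at most $\theta$ and has no cheap cut. Then $B\cap U$ can be made centred by deleting at most
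$$M\ell^7\big(1+|B\cap S|+g_W(B)\big)$$
nodes.

**Proof of Lemma 14:** We may assume $|B|\ge20M/\beta$, since otherwise we can delete every node. Let $\xi$ be the majority of the spins in $B$, with ties broken by a fixed spin, and let $u=|B^-|/|B|$. If $\beta/20<u<1-\beta/20$, then $g_B(B^-)>8\ell+\beta\gamma|B|/20$, because $B^-$ is not a cheap cut. By Lemma 6,
$$\mathbf P[\beta/20<u<1-\beta/20]\le5\exp\big(z|B|-4\ell-\beta\gamma|B|/40\big)\le\varepsilon^3.\tag{6}$$

Call $i\in B\cap U$ *bad* if $\mathbf P[X_i\ne\xi]>(1+5/\ell)\varepsilon$. We claim that for each bad $i$ there is a set $Z(i)\subseteq B$ containing $i$ such that
$$|Z(i)|<4M/\beta\qquad\text{and}\qquad q\big(i,B\setminus Z(i)\big)>e^{1/\ell}\varepsilon.\tag{7}$$

*Replacing the majority by a few nodes.* By symmetry and (6),
$$\alpha:=\mathbf P[X_i=-1,\ u\le\beta/20]\ge\tfrac12\mathbf P[X_i\ne\xi]-\varepsilon^3\ge(1+4/\ell)\varepsilon/2 .$$
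Let $Q$ consist of $\ell$ independent uniform samples from $B-i$. Averaged over $Q$, we have
$$\mathbf P[X_i=-1,\ u\le\beta/20,\ Q^-\ne\emptyset]\le\alpha\ell\beta/20,$$
$$\mathbf P[u>\beta/20,\ X_Q=+1]\le\varepsilon^3+(\beta/10)^\ell\le2\varepsilon^3 .$$
By Markov's inequality, we can fix $Q$ for which both probabilities are at most three times these bounds. The event $\mathcal E=\{X_i=-1,\ X_Q=+1\}$ then has probability at least $(1+3/\ell)\varepsilon/2$. Since $\mathbf P[X_Q=+1]\le1/2$, we get
$$q(i,Q)\ge(1+3/\ell)\varepsilon,\qquad\mathbf E[u\mid\mathcal E]\le\beta/20+12\varepsilon^2\le\beta/10.\tag{8}$$

*Fixing the spins that rarely follow $i$.* Let $Z_0=B\setminus Q$ and
$$Z_{j+1}=\big\{o\in Z_j:\ \mathbf P[X_o=-1\mid X_i=-1,\ X_{B\setminus Z_j}=+1]>\beta\big\}.$$
All these sets contain $i$, and $|Z_1|\le|B|/10$ by (8). Let $j\ge1$ be the first index with $|Z_{j+1}|>|Z_j|/2$, and put $Z=Z_j$. Then $j\le1+\log_2n\le2\ell$. Applying Lemma 7 once for each of the $j$ steps gives
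$$\kappa(i,B\setminus Z)\le(en)^{8\beta\ell}\,\kappa(i,Q)\le(1+\ell^{-2})\,\kappa(i,Q).$$
By (8), $\kappa(i,Q)\le\ln(1/\varepsilon)\le\ell$, so $\kappa$ has grown by at most $1/\ell$. Hence $q(i,B\setminus Z)\ge e^{-1/\ell}q(i,Q)>e^{1/\ell}\varepsilon$.

*Bounding the size of $Z$.* Condition on $X_{B\setminus Z}=+1$. Then $X_i=-1$ with probability at least $\varepsilon$. Given this as well, the choice of $j$ shows that $|Z^-|$ has expectation at least $\beta|Z|/2$, and so it is at least $\beta|Z|/4$ with probability at least $\beta/4$. Therefore
$$\mathbf P\big[\,|Z^-|\ge\beta|Z|/4\ \big|\ X_{B\setminus Z}=+1\big]\ge\beta\varepsilon/4.\tag{9}$$
Suppose $|Z|\ge4M/\beta$. As $|Z|\le|B|/10$ and $B$ has no cheap cut, every $A\subseteq Z$ with $|A|\ge\beta|Z|/4$ has $g_B(A)>8\ell+\beta\gamma|Z|/4$. Lemma 6(b) then bounds the left side of (9) by $5\exp(z|Z|-4\ell-\beta\gamma|Z|/8)\le\varepsilon^3$, a contradiction. This proves (7), with $Z(i)=Z$.

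*Counting the bad nodes.* Join two bad nodes $i,j$ if $i\in Z(j)$ or $j\in Z(i)$. This graph has average degree less than $8M/\beta-1$. By Turán's theorem, it has an independent set $R$ containing at least a fraction $\beta/(8M)$ of the bad nodes. For $i\in R$ we have $R-i\subseteq B\setminus Z(i)$, so (7) gives
$$q(i,R-i)>e^{1/\ell}\varepsilon\ge e^{1/\ell}q(i,S).$$
Apply Lemma 8 with $S_1=S\cap B$ and $S_2=S\setminus B$. Since $\kappa(R\cup S_1,S_2)\le g_W(B)$ by Lemma 4, we obtain $|R|\le\ell\big(2|B\cap S|+g_W(B)\big)$. So there are at most $8M\ell^6\big(2|B\cap S|+g_W(B)\big)$ bad nodes, and we delete them. ∎

### 3.3 Prediction by Majorities of Three

We now combine the two cases.

**Lemma 15.** Every $U\subseteq U_\varepsilon$ with $|U|\ge|S|/\theta^2$ contains a centred set of size $\ell^8$.

**Proof of Lemma 15:** Suppose not. Let $W=S\cup U$, $k=|S|$ and $m=|W|$, so that $k\le\theta^2m$ and $m\le2|U|$. We construct a partition of $W$ in two stages.

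By Observation 9 and Fano's inequality, $H(X_i\mid X_S)\le3\ell\varepsilon$ for $i\in U$. Since $g_W(A)\le-\ln p_W(A)$,
$$\mathbf E\,g_W(W^-)\le H(X_W)\le k+3\ell\varepsilon m\le4\ell\theta^2m .$$
In the first stage, take the partition generated by $r=3\ell/\theta$ independent copies of $W^-$. Except with probability $n^2e^{-3\ell}$, all its parts have diameter at most $\theta$. By Lemma 5(b), its expected cost is at most $24\ell^2\theta m\le\gamma m/2$. So we can fix a partition with cost at most $\gamma m$ whose parts have diameter at most $\theta$.

In the second stage, split parts along cheap cuts until no part has one. Let $N$ be the number of splits and $F$ the final cost. A node is on the smaller side of at most $\log_2m$ splits, so Lemma 5(a) gives
$$F\le\gamma m+16\ell N+2\gamma m\log_2m\le16\ell N+4\gamma\ell m.\tag{10}$$
Each split increases by one the number of parts of size at least $M$. Hence at least $N-k$ final parts have size at least $M$ and avoid $S$. By Lemma 13 and our assumption, each such part $B$ has $g_W(B)\ge\kappa(B,S)>32\ell$. Thus $32\ell(N-k)\le F$. Substituting this in (10) yields $F\le32\ell k+8\gamma\ell m$, and so
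$$k+F\le10\gamma\ell m .$$

A part $B$ that avoids $S$ has $g_W(B)\ge\kappa(i,S)\ge1$, for any $i\in B$. So there are at most $k+F$ parts. Applying Lemma 14 to each of them, we get
$$|U|\le\sum_B\Big(\ell^8+M\ell^7\big(1+|B\cap S|+g_W(B)\big)\Big)\le3M\ell^7(k+F)\le\frac{30m}{\ell^2}<|U|,$$
a contradiction. ∎

The function $\xi$ in Definition 10 may depend on many spins. We next replace it by a majority of three. Say that a triple $t$ *serves* $i$ if $\mathbf P[X_i\ne\mathrm{Maj}_t]\le(1+8/\ell)\varepsilon$.

**Lemma 16.** If $Y$ is a centred set of size $\ell^8$, then some triple serves at least $\ell$ nodes of $Y$.

**Proof of Lemma 16:** For $i\in Y$, the event $\mathcal E_i=\{X_i\neq\xi\}$ has probability at most $2\varepsilon$. In particular, $Y$ has diameter at most $4\varepsilon\le\theta$. Choose $t_1\in Y$, and apply Lemma 11 to $Y$ and $\mathcal E_{t_1}$ to get $Y_1$. Choose $t_2\in Y_1$, and apply it to $Y_1$ and $\mathcal E_{t_2}$ to get $Y_2$. Then $|Y_2|\ge\ell^2/4\ge\ell$. Choose $t_3\in Y_2$.

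Let $i\in Y_2$. If $X_i=\xi$ and $X_i\ne\mathrm{Maj}_t$, then two of the three spins in the triple differ from $\xi$. So one of the events
$$\mathcal E_{t_1}\cap\{X_{t_2}\ne X_i\},\qquad\mathcal E_{t_1}\cap\{X_{t_3}\ne X_i\},\qquad\mathcal E_{t_2}\cap\{X_{t_3}\ne X_i\}$$
occurs. Each has probability at most $\varepsilon/\ell$ by (5). Hence $\mathbf P[X_i\ne\mathrm{Maj}_t]\le\mathbf P[\mathcal E_i]+3\varepsilon/\ell$. ∎

This brings us to the structure theorem.

**Theorem 17.** Consider a ferromagnetic Ising model with $h=0$ on $n$ nodes, and let $\ell$ and $\theta=\ell^{-O(1)}$ be as in Note 1. For every non-empty $S$ there is a family $\mathcal T$ of at most $|S|/\theta^3$ triples such that every node $i$ with $v_i(S)\le\theta^2$ satisfies
$$\min_{t\in\mathcal T}\ \mathbf E\big[(X_i-\mathrm{Maj}_t)^2\big]\le(1+10/\ell)\,v_i(S)+5e^{-\ell}.$$

**Proof of Theorem 17:** First fix $\varepsilon$, and let $m_0=|S|/\theta^2$. We claim that in every $U\subseteq U_\varepsilon$ with $|U|\ge m_0$, some triple serves at least $|U|/m_0$ nodes. Otherwise, take a uniformly random subset of $U$ of size $m_0$. A given triple serves $\ell$ of its nodes with probability at most $\binom{m_0}{\ell}m_0^{-\ell}\le1/\ell!$. As $n^3\le e^{3\ell}<\ell!$, there is a subset of size $m_0$ in which no triple serves $\ell$ nodes. This contradicts Lemmas 15 and 16.

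Apply the claim repeatedly to the nodes not yet served. After at most $\ell m_0$ triples, fewer than $m_0$ nodes remain, and we serve each remaining $i$ by $(i,i,i)$. Thus $2\ell m_0$ triples serve all of $U_\varepsilon$.

Do this for every $\varepsilon_j=e^{-\ell}(1+1/\ell)^j\le\theta^2$ with $j\ge 0$, and add the triples $(i,i,i)$ for $i\in S$. There are at most $2\ell^2$ values of $j$, so the total number of triples is at most $4\ell^3m_0+|S|\le|S|/\theta^3$.

Now let $i\notin S$ have $v_i(S)\le\theta^2$. The largest $\varepsilon_j$ is at least $\theta^2/2$, so there is a smallest $j$ with $i\in U_{\varepsilon_j}$. Some triple of the family has $\mathbf E[(X_i-\mathrm{Maj}_t)^2]\le4(1+8/\ell)\varepsilon_j$. If $j=0$, this is at most $5e^{-\ell}$. Otherwise $v_i(S)>4\varepsilon_{j-1}(1-\theta^2)$, and it is at most $(1+10/\ell)v_i(S)$. ∎

No such theorem holds for arbitrary binary distributions. For example, the $2^k-1$ non-empty products of $k$ independent uniform signs are determined by $k$ observations, but a majority of three is correlated with at most four of them.

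### 3.4 Greedy Selection of Triples

Theorem 17 lets us replace the choice of observations by a choice of triples, where each node uses its best triple. The resulting objective is supermodular, and it involves only the joint distributions of four spins. To estimate these, we use the sampler of Randall and Wilson (1999), which builds on Jerrum and Sinclair (1993). It samples from any ferromagnetic Ising model with $h=0$, within total variation distance $\delta$, in time polynomial in the input size and $1/\delta$.

**Theorem 18.** There is a randomized algorithm which, given a ferromagnetic Ising model on $n$ nodes, weights $w$, a budget $b\ge1$ and $\eta,\tau\in(0,1/2)$, outputs a set $S$ with
$$|S|\le b\,\big(\ln(n/\tau)+1/\eta\big)^{O(1)}$$
such that, with probability at least $3/4$,
$$\mathrm{err}(S)\le(1+\eta)\,\mathrm{OPT}_b+\tau .$$
Its running time is polynomial in the input size and $1/\tau$.

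**Proof of Theorem 18:** Let $\ell=\lceil\max\{\ell_0,\ \ln n,\ \ln(100/\tau),\ 12/\eta\}\rceil$, and let $\theta$ be as in Note 1. Put
$$\sigma=\theta^2,\qquad N=b/\theta^3,\qquad r=16b\ell/\sigma .$$
If $3N\ell+r\ge n$, we output $V$. Otherwise the algorithm is as follows.

1. For each node $i$ and triple $t$, compute from samples an estimate $c(i,t)$ of $\mathbf E[(X_i-\mathrm{Maj}_t)^2]$. Shift the estimates so that, with probability at least $7/8$, they all exceed the true values by between $0$ and $\tau/10$. By Hoeffding's inequality, $O(\tau^{-2}\ln n)$ samples suffice.

2. For a family $\mathcal T$ of triples, define
$$f(\mathcal T)=\sum_iw_i\min\Big\{\sigma,\ \min_{t\in\mathcal T}c(i,t)\Big\},$$
so that $f(\emptyset)=\sigma$. Starting from the empty family, add $N\ell$ triples, each time choosing one that decreases $f$ the most. Call the result $\mathcal T$.

3. Let $V_0$ be the set of nodes $i$ with $\min_{t\in\mathcal T}c(i,t)\ge\sigma$. If $w(V_0)>0$, draw $r$ nodes independently from $V_0$, with probabilities proportional to $w$.

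4. Output the set $S$ of all nodes that occur in $\mathcal T$ or were drawn in step 3.

We have $|S|\le3N\ell+r$, which gives the bounds on the size and the running time. For the error, assume that step 1 succeeds. Let $S^*$ be a non-empty optimal set, and put $v_i^*=v_i(S^*)$ and $\Phi=\sum_iw_i\min\{\sigma,v_i^*\}\le \mathrm{OPT}_b$.

By Theorem 17, there is a family $\mathcal T^*$ of at most $N$ triples with
$$f(\mathcal T^*)\le(1+10/\ell)\Phi+5e^{-\ell}+\tau/10 .$$
The function $f$ is non-increasing and supermodular. As in Nemhauser, Wolsey and Fisher (1978), each greedy step therefore removes at least a fraction $1/N$ of the excess of $f$ over $f(\mathcal T^*)$. Hence
$$f(\mathcal T)\le f(\mathcal T^*)+e^{-\ell}\le(1+10/\ell)\Phi+\tau/5.\tag{11}$$

We next analyze step 3, assuming $w(V_0)>0$. For any set $R$, Pinsker's inequality gives
$$v_i(R)-v_i(R\cup S^*)=\mathbf E\Big[\big(\mathbf E[X_i\mid X_{R\cup S^*}]-\mathbf E[X_i\mid X_R]\big)^2\Big]\le2\big(H(X_{S^*}\mid X_R)-H(X_{S^*}\mid X_{R+i})\big),$$
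since the last difference is the conditional mutual information of $X_i$ and $X_{S^*}$ given $X_R$. Let $R_j$ be the set of the first $j$ nodes drawn, and put
$$\Delta_j=\sum_{i\in V_0}\frac{w_i}{w(V_0)}\big(v_i(R_j)-v_i(R_j\cup S^*)\big)\ge0 .$$
The expected entropy differences telescope, so $\sum_{j<r}\mathbf E\Delta_j\le2H(X_{S^*})\le2b$. Some $j$ thus has $\mathbf E\Delta_j\le\sigma/(8\ell)$, and with probability at least $7/8$ we have $\Delta_j\le\sigma/\ell$. In that case
$$\sum_{i\in V_0}w_iv_i(S)\le\sum_{i\in V_0}w_iv_i^*+\frac{\sigma w(V_0)}{\ell}\le\Big(1+\frac1\ell\Big)\sigma\,w(V_0)+\mathrm{OPT}_b-\Phi,\tag{12}$$
where we used $\mathrm{OPT}_b-\Phi=\sum_iw_i\max\{0,v_i^*-\sigma\}$. Inequality (12) also holds when $w(V_0)=0$.

For $i\notin V_0$ we have $v_i(S)\le\min_{t\in\mathcal T}c(i,t)$, because each $\mathrm{Maj}_t$ with $t\in\mathcal T$ is a function of $X_S$. Adding these bounds to (12) and using (11), we conclude that
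$$\mathrm{err}(S)\le(1+1/\ell)f(\mathcal T)+\mathrm{OPT}_b-\Phi\le(1+12/\ell)\,\mathrm{OPT}_b+\tau. \qquad ∎$$

Theorem 18 bounds the error of the best predictor from the selected nodes. The algorithm also supplies an explicit predictor for every node outside $V_0$, namely its best triple. Predicting $0$ on $V_0$ then gives total error at most $f(\mathcal T)/\sigma=\ell^{O(1)}(\mathrm{OPT}_b+\tau)$. We do not give an efficient predictor that attains the factor $1+\eta$ on $V_0$ as well.
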